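\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cG}{\mathcal G}
\DeclareMathOperator{\Proj}{Proj}
\DeclareMathOperator{\diag}{diag}

\title{ADMM finds the global optimum of a class of quartic minimization problems with a mesh-independent penalty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the alternating direction method of multipliers (ADMM) for a quartic problem on the sphere whose quadratic part is an irreducible $M$-matrix $B$, as in discretized non-rotating Bose--Einstein condensates. Huang, Yang and Yang proved convergence to the global optimum for penalties $\rho$ above a bound larger than $4\lambda_{\max}(B)$, which blows up under mesh refinement. We show that for the same algorithm, started with zero multiplier, an absolute constant times the initial objective value suffices. If the normalizing factor in the projection step is capped at $2$, the method converges from every initial point as soon as $\rho\ge5\lambda_0$, where $\lambda_0$ is the \emph{smallest} eigenvalue of the associated nonlinear eigenvalue problem. The constant $5$ cannot be replaced by any number below $4$. For the capped method we also prove an $O(1/k)$ bound on the global optimality gap that involves no spectral gap and is uniform in the mesh size.
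\end{abstract}

\section{Introduction}

The subject of this paper is the nonconvex problem
\begin{equation}\label{eq:P}
\min_{x\in\R^n}\ f(x)=\frac\alpha2\sum_{i=1}^nx_i^4+x^TBx\qquad\text{s.t.}\quad\|x\|=1,
\end{equation}
where $n\ge2$, $\alpha>0$, and $B$ is a symmetric irreducible $M$-matrix. Finite differences reduce the ground state problem of a non-rotating Bose--Einstein condensate (BEC) to this form.

Huang, Yang and Yang \cite{HYY} showed that the global minimizers of \eqref{eq:P} are $\pm u$, where $u>0$ belongs to the smallest eigenvalue $\lambda_0$ of a nonlinear eigenvalue problem; see \cite{CCM} for the continuous case. They then proved that the alternating direction method of multipliers (ADMM) converges to $u$ when its penalty $\rho$ exceeds an explicit bound \cite[Theorem 4.5]{HYY}. That bound depends on the initial multiplier and is larger than both $4\lambda_{\max}(B)$ and $2\alpha$. On a grid of mesh size $h$ it grows at least like $h^{-2}$, while $\lambda_0$ stays bounded. They also observed that far smaller penalties work in practice and that large ones slow the method down.

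The general theory of nonconvex ADMM \cite{LP,WYZ,TP} does not explain this observation. It asks for a penalty of the order of the Lipschitz constant of $\nabla f$, and Themelis and Patrinos \cite{TP} showed that such a requirement is tight for the general class. For BECs, the energy-adaptive Sobolev gradient method converges to the ground state from nonnegative initial data \cite{HP,HLP}. The closest recent result on splitting methods is due to Li, Zheng and Zhang \cite{LZZ}. They proved that a Davis--Yin scheme converges to the ground state from positive initial vectors, and Li and Zhang \cite{LZ} extended this to coupled condensates. One step of that scheme is cheaper than an ADMM step. However, the step size allowed in \cite{LZZ}, which plays the role of $2/\rho$, depends on the initial energy and is of order $h$ at best \cite[Remark 3.3]{LZZ}.

We show that the bottom of the spectrum, rather than the top, determines the penalty that ADMM needs. Besides the standard ADMM of \cite{HYY} we consider a \emph{capped} ADMM, which differs from it in one place: the projection step never divides by a number larger than $2$. Our results are as follows.
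\begin{enumerate}
\item For $\rho\ge5\lambda_0$, the capped ADMM converges to $u$ from every initial point. The subproblem errors only have to tend to zero, and with exact subproblems the convergence is linear (Theorem~\ref{thm:main}).
\item From the constant initial vector, its best objective value after $K$ steps is within $O(\rho\log n/K)$ of the global minimum. For BECs the factor $\log n$ can be replaced by a constant independent of the mesh (Theorem~\ref{thm:rate} and section~\ref{sec:bec}).
\item The standard ADMM, with no modification, converges to $u$ when $\rho\ge C_0(f(x^1)+\|w^0\|)$. Here $x^1$ is the first iterate, $w^0$ is the initial multiplier, and $C_0$ is an absolute constant (Theorem~\ref{thm:standard}).
\item For both methods, $u$ is locally attracting when $\rho\ge4\lambda_0$, and no constant below $4$ suffices, locally or globally (Lemma~\ref{lem:local} and Theorem~\ref{thm:lower}).
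\end{enumerate}
The main tool is a Lyapunov function containing the relative entropy with respect to the ground state, which takes the place of the augmented Lagrangian. Relative entropy is the classical potential for mirror descent \cite{BT}, and Benoist \cite{Be} used a Lyapunov function with logarithmic terms for the Douglas--Rachford iteration of a sphere and a line. Here it is combined with a discrete Picone inequality.

Section~\ref{sec:pre} fixes the notation. Section~\ref{sec:nepv} proves the inequalities that compare an arbitrary point with the global optimum. Section~\ref{sec:alg} contains the convergence theorems, section~\ref{sec:rho} discusses the choice of $\rho$, and section~\ref{sec:end} lists what remains open.

\section{Preliminary}\label{sec:pre}

Inequalities between vectors are entrywise and $\|\cdot\|$ is the Euclidean norm. We write $x_\pm=\max\{\pm x,0\}$ and $x^{[m]}=(x_1^m,\dots,x_n^m)^T$. The assumption on $B$ means that $B\succeq0$, that $B_{ij}\le0$ for $i\ne j$, and that the graph of $B$ is connected. The stationary points of \eqref{eq:P} solve the nonlinear eigenvalue problem
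\begin{equation}\label{eq:nepv}
Bx+\alpha x^{[3]}=\lambda x,\qquad\|x\|=1 .
\end{equation}

\begin{lemma}[{\cite[Lemma 3.7, Theorem 3.15]{HYY}}]
The smallest eigenvalue $\lambda_0$ of \eqref{eq:nepv} has an eigenvector $u>0$, and the global minimizers of \eqref{eq:P} are $\pm u$.
\end{lemma}

Since $\lambda_0=u^TBu+\alpha\sum_iu_i^4$, we have
\begin{equation}\label{eq:lam}
0<\alpha\sum_iu_i^4\le\lambda_0,\qquad f(u)\le\lambda_0\le2f(u).
\end{equation}

Let $\cS=\{x\ge0:\|x\|=1\}$ and $\sigma(v)=\max_{s\in\cS}s^Tv$. The maximizers form the projection $\Proj_\cS(v)$. If $v_+\ne0$, then $\sigma(v)=\|v_+\|$ and the projection is $v_+/\|v_+\|$. If $v\le0$, then $\sigma(v)=\max_iv_i$.

Given $\rho>0$, we put
\[
F=f/\rho,\qquad a=2\lambda_0/\rho,
\]
so that $\rho\ge5\lambda_0$ means $a\le2/5$. The function $F$ is convex and $2F(y)\le y^T\nabla F(y)\le4F(y)$. Every $z\in\R^n$ determines $y,p,v,r$ through
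\begin{equation}\label{eq:ypv}
z=y+p,\qquad p=\nabla F(y),\qquad v=y-p,\qquad r=\sigma(v).
\end{equation}
We write $y(z)$, $p(z)$, and so on when the argument matters. Primed letters belong to a second point $z'$, and $\Delta$ denotes the value at $z'$ minus the value at $z$. The point $z^*=(1+a)u$ has $y=u$, $p=au$ and $v=(1-a)u$.

We use the following standard facts about proximal maps \cite{BC}. The maps $y,p,v$ are $1$-Lipschitz in $z$. They vanish at $0$, so $r\le\|z\|$. The functions
\[
M(z)=\min_s\{F(s)+\tfrac12\|z-s\|^2\}=F(y)+\tfrac12\|p\|^2,\qquad N(z)=\tfrac12\|z\|^2-M(z)
\]
are convex, with $\nabla M=p$ and $\nabla N=y$. In particular,
\begin{equation}\label{eq:N}
0\le N(z+e)-N(z)-y^Te\le\tfrac12\|e\|^2\qquad(e\in\R^n).
\end{equation}

\begin{lemma}\label{lem:pos}
For every $z$ we have $\|y_-\|\le\|z_-\|$. If $z\ge0$ and $z\ne0$, then $y>0$.
\end{lemma}
\begin{proof}
We have $y=A^{-1}z$ with $A=I+\frac2\rho(B+\alpha\diag(y^{[2]}))\succeq I$. This is an irreducible nonsingular $M$-matrix, so $A^{-1}$ has positive entries \cite{Va}. The second claim follows, and the first follows from $y_-\le A^{-1}z_-$.
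\end{proof}

\section{The nonlinear eigenvalue problem and the global optimum}\label{sec:nepv}

Let $H=B+\alpha\diag(u^{[2]})-\lambda_0I$, and define
\[
Q(y)=\frac2\rho\Big(y^THy+\alpha\|y^{[2]}-u^{[2]}\|^2\Big),\qquad
\eta(y)=\frac{2\alpha}\rho\sum_iu_i^2(y_i^2-u_i^2).
\]
In the next lemma, \eqref{eq:gap} is the identity behind \cite[Theorem 2.1]{ZMWY}, and \eqref{eq:picone} is a form of the discrete Picone inequality, which was used in \cite{HLP} to prove uniqueness. What matters for us is that the same term $\eta$, which has no sign, occurs in both \eqref{eq:py} and \eqref{eq:picone}.

\begin{lemma}\label{lem:id}
We have $H\succeq0$. For $y\in\R^n$ and $p=\nabla F(y)$,
\begin{align}
&p^Ty=a\|y\|^2+\eta(y)+Q(y),\qquad \eta(y)^2\le aQ(y),\label{eq:py}\\
&\sum_iu_i^2\,\frac{p_i}{y_i}\le a+\eta(y)\qquad\text{if }y>0,\label{eq:picone}\\
&f(y)-f(u)=y^THy+\frac\alpha2\|y^{[2]}-u^{[2]}\|^2\qquad\text{if }\|y\|=1.\label{eq:gap}
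\end{align}
\end{lemma}
\begin{proof}
Put $t_i=y_i/u_i$ and $c_{ij}=-B_{ij}u_iu_j\ge0$ for $i\ne j$. From $Hu=0$ we get $u_i(Hy)_i=\sum_{j\ne i}c_{ij}(t_i-t_j)$. Multiplying by $t_i$, or by $1/t_i$ when $y>0$, and summing gives
\[
y^THy=\sum_{i<j}c_{ij}(t_i-t_j)^2\ge0,\qquad
\sum_iu_i^2\frac{(Hy)_i}{y_i}=-\sum_{i<j}c_{ij}\frac{(t_i-t_j)^2}{t_it_j}\le0 .
\]
The identity in \eqref{eq:py} and the inequality \eqref{eq:picone} now follow from
\[
p_i=ay_i+\frac2\rho\big((Hy)_i+\alpha(y_i^2-u_i^2)y_i\big).
\]
The Cauchy--Schwarz inequality and \eqref{eq:lam} give $\eta^2\le aQ$. To obtain \eqref{eq:gap}, expand its right-hand side and use $f(u)=\lambda_0-\frac\alpha2\sum_iu_i^4$.
\end{proof}

We shall see that one ADMM step multiplies each entry of $z$ by a factor depending only on $p_i/y_i$ and $r$. The following scalar inequality lets us average the logarithms of these factors by means of \eqref{eq:picone}. For $-1\le b<1$, put
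\[
g_b(\xi)=\log\frac{1-b\xi}{(1-b)(1+\xi)}\quad(-1<\xi\le1),\qquad g_b(\xi)=-\log2\quad(\xi\ge1).
\]

\begin{lemma}\label{lem:scalar}
Let $0<a\le2/5$ and $-1\le b<1$. There is $\mu\ge0$ such that
\begin{equation}\label{eq:scalar}
(1-a^2)\,g_b(\xi)\ge b-a-\mu(\xi-a)+\tfrac18(\mu-1)^2\qquad\text{for all }\xi>-1 .
\end{equation}
\end{lemma}
\begin{proof}
As $\mu\ge0$, it suffices to treat $\xi\le1$. Put $s=(1+b)/(1-b)$. Then
\begin{equation}\label{eq:gX}
g_b(\xi)=\log(1+X)-\log2,\qquad X=s\,\frac{1-\xi}{1+\xi}\ge0 .
\end{equation}

\textbf{Case 1: $b\le25/57$.} Let $\delta=(b-a)/(1-ab)\in[-1,1)$ and $\mu=1+\delta$. Direct computation gives
\[
(1-a^2)g_b'(a)=-\mu,\qquad g_b(a)=-\log(1-\delta)\ge\delta+\frac{\delta^2}4,\qquad
(1-a^2)\delta=b-a+\frac{a(b-a)^2}{1-ab}.
\]
Hence $(1-a^2)g_b(a)\ge b-a+\delta^2/8$. It remains to show that $g_b$ lies above its tangent at $a$ on $(-1,1]$. This is trivial for $b=-1$, so let $b>-1$.

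The sign of $g_b''(\xi)$ is that of $1-|b|-(b+|b|)\xi$, which is nonincreasing in $\xi$ and positive at $\xi=a$. Thus $g_b$ is convex on an initial interval containing $a$ and concave on the rest, and it suffices to compare $g_b$ with the tangent at $\xi=1$. With $\vartheta=(1-a)/(1+a)$ and $X=s\vartheta$, the required inequality is
\[
(1+X)\log(1+X)\le(1+\vartheta)X,\qquad\text{equivalently}\qquad
\int_0^1\frac{s(1-t)}{1+ts\vartheta}\,dt\le1 .
\]
The integral increases with $s$ and decreases with $\vartheta$. We have $s\le41/16<77/30$ and $\vartheta\ge3/7$. At $s=77/30$ and $\vartheta=3/7$ the inequality reads $2.1\log2.1\le11/7$, which holds because $\log2.1<0.742$.

\textbf{Case 2: $b>25/57$.} Write $b=1/(1+2\kappa^2)$ with $0<\kappa<4/5$, so that $s=1+\kappa^{-2}$. Let $X$ be as in \eqref{eq:gX} and $t=(1+X)^{1/3}\ge1$. Then
\[
3\log t\ge\frac{8(t^3-1)}{(1+t)^3},\qquad(1+t)^3\le(t^3+\kappa^{-2})(1+\kappa)^2=(s+X)(1+\kappa)^2 .
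\]
The first is Lin's inequality \cite{Lin}: the difference of its sides vanishes at $1$ and has derivative $3(t-1)^4/(t(1+t)^4)$. The second is H\"older's inequality. Since $2X/(s+X)=1-\xi$, we obtain
\[
g_b(\xi)\ge L(1-\xi)-\log2,\qquad L=\frac4{(1+\kappa)^2}\in[1.23,\,4].
\]
Take $\mu=(1-a^2)L$. Then \eqref{eq:scalar} follows once we show that $R(a)\ge b$, where
\[
R(a)=a+(1-a^2)\big((1-a)L-\log2\big)-\tfrac18\big((1-a^2)L-1\big)^2 .
\]
For $0\le a\le2/5$,
\begin{align*}
R'(a)&=1+2a\log2-L(1+2a-3a^2)+\tfrac a2L\big((1-a^2)L-1\big)\\
&\le1+1.4a-L(1+0.8a)+\tfrac a2L(L-1).
\end{align*}
The last expression is affine in $a$. At $a=0$ it equals $1-L<0$. At $a=2/5$ it equals $1.56-1.52L+0.2L^2$, which is convex in $L$ and negative at $L=1.23$ and $L=4$. Hence
\[
R(a)\ge R(2/5)\ge-0.3073+\frac{2.856}{(1+\kappa)^2}-\frac{1.4112}{(1+\kappa)^4},
\]
where we used $0.84\log2<0.5823$. Subtract $b$ from the right-hand side and multiply by $(1+2\kappa^2)(1+\kappa)^4$. The result is exactly
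\[
0.1375+0.4828\kappa-2.7128\kappa^2+3.7364\kappa^3+0.7171\kappa^4-2.4584\kappa^5-0.6146\kappa^6 .
\]
With $\kappa=4\tau/5$, its coefficients in the basis $\binom6j\tau^j(1-\tau)^{6-j}$, $j=0,\dots,6$, exceed
\[
0.13,\quad0.20,\quad0.15,\quad0.07,\quad0.10,\quad0.22,\quad0.02,
\]
respectively. So the polynomial is positive on $[0,4/5]$, and $R(a)\ge b$.
\end{proof}

\section{Convergence of ADMM to the global optimum}\label{sec:alg}

\subsection{The standard and the capped ADMM}

Given $(y^0,w^0)$ and tolerances $\epsilon_k\ge0$, we consider the iteration
\begin{equation}\label{eq:admm}
\begin{aligned}
&x^{k+1}\in\mathcal P(y^k-w^k/\rho),\\
&\text{find }y^{k+1}\text{ with }\ \|\nabla f(y^{k+1})-w^k-\rho(x^{k+1}-y^{k+1})\|\le\epsilon_k,\\
&w^{k+1}=w^k+\rho(x^{k+1}-y^{k+1}).
\end{aligned}
\end{equation}
The second line approximately minimizes the strongly convex function $f(y)-(w^k)^Ty+\frac\rho2\|x^{k+1}-y\|^2$. We call the method \emph{exact} if all $\epsilon_k$ vanish. The \emph{standard ADMM} of \cite{HYY} has $\mathcal P=\Proj_\cS$. The \emph{capped ADMM} has $\mathcal P=\mathcal P_c$, where
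\[
\mathcal P_c(v)=\max\{1,\|v_+\|/2\}\,\Proj_\cS(v).
\]
For $v_+\ne0$ this is $v_+/\min\{\|v_+\|,2\}$. The two methods take the same step unless
\[
r_k:=\|(y^k-w^k/\rho)_+\|>2 .
\]

\begin{remark}
The set $\mathcal P_c(v)$ consists of the minimizers of $\|x\|^2+\|x-v\|^2$ over $x\ge0$, $\|x\|\ge1$. So the capped method is the ordinary ADMM for
\[
\min\ f(y)+\tfrac\rho2(\|x\|^2-1)\qquad\text{s.t.}\quad x=y,\quad x\ge0,\quad\|x\|\ge1 .
\]
This problem also has the unique solution $u$, since its objective increases along rays.
\end{remark}

We work with the Douglas--Rachford form of ADMM \cite{EB}. In the notation \eqref{eq:ypv}, let
\[
\cG(z)=\{x+p:\ x\in\mathcal P_c(v)\}.
\]
This set-valued map has a closed graph. For $k\ge1$, put $z^k=y^k+\nabla F(y^k)$ and $d^k=\nabla F(y^k)-w^k/\rho$. Then $y^k=y(z^k)$, $\|d^k\|\le\epsilon_{k-1}/\rho$, $z^1=x^1+w^0/\rho+d^1$, and
\begin{equation}\label{eq:DR}
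x^{k+1}\in\mathcal P(v(z^k)+d^k),\qquad z^{k+1}=x^{k+1}+p(z^k)-d^k+d^{k+1}.
\end{equation}
In particular, the exact capped ADMM is $z^{k+1}\in\cG(z^k)$.

\begin{lemma}\label{lem:step}
Let $z'=x+p\in\cG(z)$, $e=z'-z=x-y$ and $b=1-\min\{r,2\}$. Then $z'\ge z/2$ and
\begin{equation}\label{eq:norm}
\tfrac12\|z'\|^2-\tfrac12\|z\|^2=b\|x\|^2-p^Ty-\tfrac12\|e\|^2 .
\end{equation}
If $z\ge0$, $z\ne0$ and $r<2$, then $z'>0$.
\end{lemma}
\begin{proof}
We have $2z'-z=2x-v$, and $2x\ge v_+$ by the definition of $\mathcal P_c$. So $z'\ge z/2$. Any vectors $x,y,p$ satisfy
\begin{equation}\label{eq:three}
\tfrac12\|x+p\|^2-\tfrac12\|y+p\|^2=\|x\|^2-x^T(y-p)-p^Ty-\tfrac12\|x-y\|^2 .
\end{equation}
Here $x^Tv=(1-b)\|x\|^2$, which gives \eqref{eq:norm}. For the last claim we only need to consider indices with $z_i=0$. For these, $v_i=2y_i>0$ by Lemma~\ref{lem:pos}, so $0<r<2$ and $2z_i'=(2/r-1)v_i>0$.
\end{proof}

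\subsection{Global convergence}

Let $a\le2/5$. For $z>0$ define
\[
\Phi(z)=W(z)-W(z^*)+(1-a^2)\sum_iu_i^2\log\frac{z_i^*}{z_i},
\]
where
\[
W(z)=\tfrac12\|z\|^2-2aN(z)=(\tfrac12-a)\|z\|^2+2aM(z).
\]
The function $\Phi$ is strictly convex. Since $\nabla W(z^*)=(1-a)u$, its gradient vanishes at $z^*$. Hence $\Phi\ge0$, with equality only at $z^*$.

\begin{lemma}\label{lem:descent}
Let $\rho\ge5\lambda_0$, $z>0$ and $z'\in\cG(z)$. Then $z'>0$ and
\begin{equation}\label{eq:descent}
\Phi(z')\le\Phi(z)-\tfrac1{10}\big(Q(y)+\|z'-z\|^2\big).
\end{equation}
If $r>2$, then also $\Phi(z')\le\Phi(z)-\frac3{10}$.
\end{lemma}
\begin{proof}
We use the notation of Lemma~\ref{lem:step} and write $Q,\eta$ for $Q(y),\eta(y)$. We know that $y>0$ and $z'\ge z/2>0$. By \eqref{eq:N},
\[
2\Delta N\ge2y^Te=\|x\|^2-\|y\|^2-\|e\|^2 .
\]
Together with \eqref{eq:norm} and \eqref{eq:py}, this gives
\begin{equation}\label{eq:W}
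\Delta W\le(b-a)\|x\|^2-\eta-Q-(\tfrac12-a)\|e\|^2\le b-a-\eta-Q-\tfrac1{10}\|e\|^2 .
\end{equation}
The second inequality holds because either $\|x\|=1$, or $\|x\|>1$ and $b=-1$. Thus \eqref{eq:descent} follows from
\begin{equation}\label{eq:entropy}
(1-a^2)\sum_iu_i^2\log\frac{z_i'}{z_i}\ge b-a-\eta-\tfrac9{10}Q,
\end{equation}
which we now prove.

\textbf{Case 1: $v_+\ne0$.} Then $-1\le b<1$ and $x=v_+/(1-b)$. Put $\xi_i=p_i/y_i>-1$. We have
\[
\frac{z_i'}{z_i}=\frac{\xi_i+(1-\xi_i)_+/(1-b)}{1+\xi_i},
\]
so $\log(z_i'/z_i)\ge g_b(\xi_i)$. Average \eqref{eq:scalar} with the weights $u_i^2$ and apply \eqref{eq:picone}. The left-hand side of \eqref{eq:entropy} is then at least
\[
b-a-\mu\eta+\tfrac18(\mu-1)^2\ge b-a-\eta-2\eta^2,
\]
and $2\eta^2\le2aQ\le\frac45Q$.

\textbf{Case 2: $v\le0$.} Then $b=1+|r|$ and $p_i\ge y_i+|r|$ for all $i$. Put $\zeta=\eta-(1-a)$. From \eqref{eq:picone} and $y_i\le\|y\|$ we get $\zeta\ge|r|/\|y\|\ge0$. If $\|y\|\le1$, it follows that $|r|\le\zeta$. If $\|y\|>1$, then \eqref{eq:py} and $p^Ty\ge\|y\|^2+|r|\,\|y\|$ give $|r|\,\|y\|\le\zeta+Q$, and so
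\[
|r|\le\frac{|r|}{\|y\|}+\frac{|r|\,\|y\|}4\le\zeta+\frac{\zeta+Q}4 .
\]
In both cases $b-a-\eta=|r|-\zeta\le(\zeta+Q)/4$. Moreover,
\[
Q\ge\frac{(1-a+\zeta)^2}a\ge\frac{(1-a)^2}a+3\zeta\ge\frac{15}{14}(1-a^2)+3\zeta .
\]
Since $\frac{13}{20}\cdot\frac{15}{14}>\log2$, we get $(1-a^2)\log2+\zeta/4\le\frac{13}{20}Q$. Therefore the right-hand side of \eqref{eq:entropy} is at most $-(1-a^2)\log2$, and \eqref{eq:entropy} follows from $z'\ge z/2$.

Finally, let $r>2$. Then $b=-1$. As $-\eta\le\sqrt{aQ}\le a+Q$, \eqref{eq:W} gives $\Delta W\le-1$. Hence $\Delta\Phi\le-1+\log2<-\frac3{10}$.
\end{proof}

The iterates need not be positive when the initial point is arbitrary or the subproblems are inexact, so $\Phi$ may be undefined along them. We apply it to their limit orbits instead.

\begin{lemma}\label{lem:orbit}
Let $\rho\ge5\lambda_0$. If $(z^j)_{j\in\mathbb Z}$ is bounded and $z^{j+1}\in\cG(z^j)$ for all $j\in\mathbb Z$, then $z^j=z^*$ for all $j$.
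\end{lemma}
\begin{proof}
Letting $l\to\infty$ in $z^j\ge2^{-l}z^{j-l}$ shows that $z^j\ge0$. By \eqref{eq:norm}, a step with $r>3/2$ lowers $\|z\|^2$ by more than $1$. Since the sequence is bounded, $r(z^j)\le3/2$ for infinitely many negative $j$. Along a subsequence of these indices, $(z^j,z^{j+1},z^{j+2})$ converges to a triple $(z,z',z'')$ with $z\ge0$, $r(z)\le3/2$, $z'\in\cG(z)$ and $z''\in\cG(z')$.

If $z\ne0$, then $z'>0$ by Lemma~\ref{lem:step}. If $z=0$, then $z'\in\cS$, so $r(z')\le1$ and $z''>0$. In either case the sequence has a cluster point $\bar z>0$ as $j\to-\infty$.

It follows that $z^j>0$ for arbitrarily negative $j$, and hence for all $j$. By Lemma~\ref{lem:descent}, $\Phi(z^j)$ is nonincreasing in $j$, so it increases to the finite value $\Phi(\bar z)$ as $j\to-\infty$. Then \eqref{eq:descent} forces $Q(y(\bar z))=0$. As $y(\bar z)>0$, this means $y(\bar z)=u$, that is, $\bar z=z^*$. Thus $\Phi(z^j)\le0$ for all $j$.
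\end{proof}

\begin{lemma}\label{lem:local}
If $\rho\ge4\lambda_0$, then $\cG$ is single-valued and smooth near its fixed point $z^*$, and its Jacobian there has spectral radius less than $1$. Hence both exact methods converge R-linearly once $z^k$ is close enough to $z^*$.
\end{lemma}
\begin{proof}
Near $z^*$ we have $v>0$ and $\|v\|<2$, so both methods use $x=v/\|v\|$. Put $r=1-a\ge1/2$. We have $\nabla^2F(u)=aI+C$ with $C=\frac2\rho(H+2\alpha\diag(u^{[2]}))\succ0$.

Let $\dot z\in\mathbb C^n$ be an eigenvector of the Jacobian with eigenvalue $1+\delta$. Write $\dot z=(1+a)\dot y+q$ with $q=C\dot y$. The corresponding variations of $v$ and $x$ are
\[
\dot v=r\dot y-q,\qquad\dot x=r^{-1}(I-uu^T)\dot v=\dot y+\delta\dot z .
\]
The vector $r\dot x-\dot v=r\delta\dot z+q$ is a multiple of $u$, so it is orthogonal to $\dot x$. The numbers $\dot y^Hq$, $\dot z^H\dot y$ and $\dot z^Hq$ are real and positive. Taking the real part of $(\dot y+\delta\dot z)^H(r\delta\dot z+q)=0$, we find
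\[
r|\delta|^2\|\dot z\|^2+(\operatorname{Re}\delta)\,\dot z^H(r\dot y+q)=-\dot y^Hq<0 .
\]
Here $0<\dot z^H(r\dot y+q)=\|\dot z\|^2-2a\dot z^H\dot y<\|\dot z\|^2$. Therefore $r|\delta|^2<-\operatorname{Re}\delta$, and $r\ge1/2$ gives $|1+\delta|^2<1$.
\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{thm:main}
Let $\rho\ge5\lambda_0$ and $\epsilon_k\to0$, and let $(y^0,w^0)$ be arbitrary.
\begin{enumerate}
\item The iterates $(x^k,y^k,w^k)$ of the capped ADMM converge to $(u,u,2\lambda_0u)$.
\item The iterates of the standard ADMM converge to this point if and only if $\limsup_kr_k\le2$.
\end{enumerate}
In both cases the convergence is R-linear if the method is exact.
\end{theorem}
\begin{proof}
We first show that $(z^k)$ is bounded, for either method. Apply \eqref{eq:three} to $(x,y,p)=(x^{k+1},y^k,w^k/\rho)$. Then $y+p=z^k-d^k$ and $x+p=z^{k+1}-d^{k+1}$. With a constant $c$ independent of $k\ge1$,
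\[
\|x\|^2-x^T(y-p)\le1+\|y-p\|\le c(1+\|y\|^3),\qquad p^Ty\ge\frac{2\alpha}{\rho n}\|y\|^4-c\|y\| .
\]
So $\|z^{k+1}-d^{k+1}\|\le\|z^k-d^k\|$ whenever $\|y^k\|$ exceeds a fixed radius. For all other $k$, the vector $z^{k+1}$ lies in a fixed bounded set. Hence $(z^k)$ is bounded.

Consider the capped method, and let $z^{k_l}\to\bar z$. By a diagonal argument we may assume that $z^{k_l+j}$ converges to some $\bar z^j$ for each $j\in\mathbb Z$. Since $d^k\to0$ and $\mathcal P_c$ has a closed graph, \eqref{eq:DR} gives $\bar z^{j+1}\in\cG(\bar z^j)$. Lemma~\ref{lem:orbit} yields $\bar z=z^*$. Thus $z^k\to z^*$, which implies $y^k\to u$, $w^k\to\rho au=2\lambda_0u$ and $x^k\to u$.

For the standard method with $\limsup_kr_k\le2$, every $\bar z^j$ has $\|v_+\|\le2$. There $\Proj_\cS$ and $\mathcal P_c$ agree, and the same argument applies. Conversely, convergence implies $r_k\to1-a$. The linear rate follows from Lemma~\ref{lem:local}.
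\end{proof}

\subsection{An iteration bound}

The asymptotic rate says nothing about the time needed to get near $u$. Lemma~\ref{lem:descent} also gives a bound that covers this phase.

\begin{theorem}\label{thm:rate}
Let $\rho\ge5\lambda_0$. Run the exact capped ADMM from $y^0\in\cS$ with $y^0>0$ and $w^0=0$, and put $E=1+\sum_iu_i^2\log(u_i/y_i^0)$. Then $r_k>2$ for at most $10E/3$ indices $k$, and
\[
\min_{1\le k\le K}f\Big(\frac{y^k}{\|y^k\|}\Big)-f(u)\le\frac{20\rho E}K\qquad\text{for all }K\ge160E .
\]
For $y^0=n^{-1/2}(1,\dots,1)^T$ we have $E\le1+\frac12\log\big(n\min\{1,\lambda_0/\alpha\}\big)$.
\end{theorem}
\begin{proof}
Here $z^1=y^0$. Since $M(y^0)\le\frac12$, we have $W(y^0)\le\frac12$, while $W(z^*)\ge\frac12-a$. The sum in $E$ is half a relative entropy, so it is nonnegative. Hence
\[
\Phi(z^1)\le a+\log(1+a)+E-1\le E .
\]
The first claim follows from Lemma~\ref{lem:descent}.

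Some $k\le K$ satisfies $\Phi(z^k)-\Phi(z^{k+1})\le E/K\le1/160$. At this step $r_k\le2$, so $\|x^{k+1}\|=1$. Put $y=y^k$, $e=x^{k+1}-y$ and $t=\|y\|$. Then $Q(y)+\|e\|^2\le10E/K$ and $|t-1|\le\|e\|\le1/4$. Apply \eqref{eq:gap} to $y/t$, writing
\[
(y/t)^{[2]}-u^{[2]}=t^{-2}\big((y^{[2]}-u^{[2]})+(1-t^2)u^{[2]}\big).
\]
With \eqref{eq:lam} and $t\ge3/4$ we obtain
\[
\frac2\rho\big(f(y/t)-f(u)\big)\le\max\{t^{-2},t^{-4}\}\,Q(y)+a\,\frac{(1+t)^2}{t^4}\|e\|^2\le4\big(Q(y)+\|e\|^2\big)\le\frac{40E}K .
\]
Finally, Jensen's inequality gives $\sum_iu_i^2\log(nu_i^2)\le\log(n\sum_iu_i^4)$, and $\sum_iu_i^4\le\min\{1,\lambda_0/\alpha\}$.
\end{proof}

\subsection{The standard ADMM}

We now verify the condition $\limsup_kr_k\le2$ when $\rho$ is large compared with the initial objective value. In this subsection, the constants in $O(\cdot)$ are absolute: they do not depend on $n$, $B$, $\alpha$, $\rho$, the iteration index, or the small parameter $\theta$ below.

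Define the following functions of $z$:
\[
b=1-r,\qquad\nu=\tfrac12(1-\|y\|^2),\qquad\chi=N-\tfrac12,\qquad\varphi=b-\chi-2\nu,
\]
\[
\Psi=M-\varphi\chi-\tfrac12\chi^2+2\nu^2 .
\]
The function $\varphi$ is the Douglas--Rachford envelope of \cite{PSB,TP}. We do not need it to decrease, only to vary slowly. The term $2\nu^2$ plays a role similar to that of the radial residual in \cite{LZZ}. On the ball $\|z\|\le2$, these functions and $M$ are bounded and Lipschitz with absolute constants. Since $\chi=-\nu+p^Ty-F(y)$, we also have
\begin{equation}\label{eq:chi}
|\chi|\le|\nu|+3M .
\end{equation}
For $\theta>0$ let
\[
\mathcal R_\theta=\{z:\ M\le\theta^2,\ |\nu|\le\theta^{3/2},\ \|z_-\|\le\theta\}.
\]

\begin{lemma}\label{lem:low}
Let $\theta$ be below a suitable absolute constant, and let $z\in\mathcal R_\theta$ and $z'\in\cG(z)$. Then
\[
r=1+O(\theta),\qquad\|z'-z\|=O(\theta),\qquad M'+|\nu'|=O(\theta^2),\qquad\Psi'\le\Psi+\|z_-\| .
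\]
\end{lemma}
\begin{proof}
We have $\|p\|\le\sqrt2\,\theta$, $\|y\|=1+O(\theta)$, and $\|y_-\|\le\theta$ by Lemma~\ref{lem:pos}. So $v_+-y$ and $v_-$ have norm $O(\theta)$. Hence $r=1+O(\theta)$, $x=v_+/r$, and $e=x-y$ has norm $O(\theta)$. It follows that $M'\le F(y)+\frac12\|p+e\|^2=O(\theta^2)$.

From $\|y+e\|=1$ we get $y^Te=\nu-\frac12\|e\|^2$. So \eqref{eq:N} gives
\begin{equation}\label{eq:l1}
|\Delta\chi-\nu|\le\tfrac12\|e\|^2 .
\end{equation}

Next, $p=by-re+v_-$. Since $v_-^Tx=0$, we have $v_-^Te=-v_-^Ty\le\|v_-\|\,\|y_-\|\le\|z_-\|$. With $D=\Delta\chi-y^Te\ge0$,
\begin{equation}\label{eq:l2}
\begin{aligned}
\Delta M&=p^Te+\tfrac12\|e\|^2-D=b\,\Delta\chi-(1+b)D-(r-\tfrac12)\|e\|^2+v_-^Te\\
&\le b\,\Delta\chi-\tfrac14\|e\|^2+\|z_-\| .
\end{aligned}
\end{equation}

The unit vector $x$ equals $y'+\Delta p$, so $\nu'=(y')^T\Delta p+\frac12\|\Delta p\|^2$. Moreover $\Delta p=A\Delta y$, where
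\[
A=\tfrac2\rho\big(B+\alpha\diag(y_i^2+y_iy_i'+(y_i')^2)\big)\succeq0 .
\]
We have $(y')^TAy'\le12(F(y)+F(y'))=O(\theta^2)$ and $\Delta y^TA\Delta y=\Delta y^T\Delta p\le\|e\|^2$. The Cauchy--Schwarz inequality for $A$ gives
\begin{equation}\label{eq:l3}
|\nu'|=O(\theta\|e\|).
\end{equation}
In particular $|\nu'|=O(\theta^2)$.

The gradient $v_+/\|v_+\|$ of $\sigma$ is $4$-Lipschitz where $\|v_+\|\ge\frac12$. As $\Delta v=2\Delta y-e$ has norm at most $\|e\|$, we get $\Delta r=x^T(2\Delta y-e)+O(\|e\|^2)$. Using $\varphi=\frac12-r-N+\|y\|^2$, we find
\begin{equation}\label{eq:l4}
\begin{aligned}
\Delta\varphi&=-x^T(2\Delta y-e)-y^Te+2y^T\Delta y+O(\|e\|^2)\\
&=\|e\|^2-2e^T\Delta y+O(\|e\|^2)=O(\|e\|^2).
\end{aligned}
\end{equation}

Finally, $\Delta(\varphi\chi)=\varphi\Delta\chi+\chi'\Delta\varphi$ and $\Delta(\frac12\chi^2)\ge\chi\Delta\chi$. Since $b-\varphi-\chi=2\nu$, \eqref{eq:l2} yields
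\[
\Delta\Psi\le2\nu(\Delta\chi-\nu)-\chi'\Delta\varphi+2(\nu')^2-\tfrac14\|e\|^2+\|z_-\| .
\]
By \eqref{eq:chi}, \eqref{eq:l1}, \eqref{eq:l3} and \eqref{eq:l4}, the first three terms are $O(\theta\|e\|^2)$. The fourth absorbs them when $\theta$ is small.
\end{proof}

\begin{theorem}\label{thm:standard}
There is an absolute constant $C_0$ with the following property. For any $(y^0,w^0)$, if
\[
\rho\ge C_0\Big(f(x^1)+\|w^0\|+\sum_{k\ge0}\epsilon_k\Big),
\]
then the iterates of the standard ADMM converge to $(u,u,2\lambda_0u)$, R-linearly if the method is exact. In particular, for the exact method with $y^0\in\cS$ and $w^0=0$, the condition $\rho\ge C_0f(y^0)$ suffices.
\end{theorem}
\begin{proof}
Take $C_0=\theta^{-3}\ge10$, where $\theta$ is a small absolute constant. Then $\rho\ge10f(u)\ge5\lambda_0$ by \eqref{eq:lam}, and $\sum_k\|d^k\|\le\theta^3$. We show by induction that $z^k\in\mathcal R_\theta$ for all $k\ge1$. This gives $r_k=1+O(\theta)<2$, so that Theorem~\ref{thm:main} applies.

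We have $x^1\in\cS$, $F(x^1)\le\theta^3$ and $\|z^1-x^1\|\le\theta^3$. Hence $M(z^1)=O(\theta^3)$ and $\|z^1_-\|\le\theta^3$. The identity $2\nu=1-\|z\|^2+2p^Ty+\|p\|^2$ gives $\nu(z^1)=O(\theta^3)$. Thus $z^1\in\mathcal R_\theta$, and $\Psi(z^1)=O(\theta^3)$ by \eqref{eq:chi}.

Suppose that $z^1,\dots,z^K\in\mathcal R_\theta$. For $k\le K$, the projection is $4$-Lipschitz near $v(z^k)$ and agrees with $\mathcal P_c$ there. So \eqref{eq:DR} gives
\[
z^{k+1}=\cG(z^k)+q^k,\qquad\sum_{k\le K}\|q^k\|=O(\theta^3).
\]
By Lemma~\ref{lem:step}, $\|z_-^{k+1}\|\le\frac12\|z_-^k\|+\|q^k\|$, and hence $\sum_{k\le K+1}\|z^k_-\|=O(\theta^3)$. All points involved have norm $1+O(\theta)$. Summing the last inequality of Lemma~\ref{lem:low} and using the Lipschitz continuity of $\Psi$, we get $\Psi(z^{K+1})\le O(\theta^3)$.

Lemma~\ref{lem:low}, applied to $z^K$, also shows that $M+|\nu|=O(\theta^2)$ and $b=O(\theta)$ at $z^{K+1}$. So $\chi=O(\theta^2)$ and $\varphi=O(\theta)$ there, and
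\[
M\le\Psi+\varphi\chi+\tfrac12\chi^2\le O(\theta^3)\qquad\text{at }z^{K+1}.
\]
None of these constants depends on $K$. For small $\theta$ we conclude that $z^{K+1}\in\mathcal R_\theta$.
\end{proof}

\section{Choice of $\rho$}\label{sec:rho}

\subsection{Penalties below $4\lambda_0$}

The following theorem applies to the exact versions of both methods.

\begin{theorem}\label{thm:lower}
\begin{enumerate}
\item Let $2\lambda_0<\rho<4\lambda_0$. If the second largest eigenvalue of $\frac2\rho B$ exceeds $(2-a)/(2a-1)$, then the Jacobian of $\cG$ at $z^*$ has an eigenvalue less than $-1$.
\item For every $c\in[8/3,4)$ there is a problem \eqref{eq:P} with $n=2$ on which ADMM with $\rho=c\lambda_0$ has an orbit of period two.
\end{enumerate}
\end{theorem}
\begin{proof}
\textbf{1.} Let $A=\nabla^2F(u)\succeq\frac2\rho B$ have eigenvalues $\mu_1\ge\mu_2\ge\cdots$ and orthonormal eigenvectors $\phi_j$. The Jacobian is
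\[
\gamma(A)-\frac1{1-a}uu^T(I-A)(I+A)^{-1},\qquad\gamma(\mu)=\frac{1-a\mu}{(1-a)(1+\mu)} .
\]
The function $\gamma$ is decreasing, and the hypothesis gives $\mu_2>1$ and $\gamma(\mu_2)<-1$. If $\mu_1$ or $\mu_2$ has an eigenvector orthogonal to $u$, this is also an eigenvector of the Jacobian and we are done. Otherwise both are simple, and
\[
t\mapsto1+\frac1{1-a}\sum_j\frac{1-\mu_j}{1+\mu_j}\,\frac{(u^T\phi_j)^2}{t-\gamma(\mu_j)}
\]
has consecutive poles at $\gamma(\mu_1)$ and $\gamma(\mu_2)$, both with negative residue. It has a zero between them, which is an eigenvalue of the Jacobian by the matrix determinant lemma.

\textbf{2.} Let $a=2/c\in(\frac12,\frac34]$ and $\omega=(1,-1)^T/\sqrt2$. Take $\rho=2$, $\alpha=2a$ and $B=\kappa\omega\omega^T$, with $\kappa>0$ chosen below. Then $u=(1,1)^T/\sqrt2$ and $\lambda_0=a$. For $b<a$ close to $a$, put $\mu=(2-b)/(2b-1)$, and define $s,q>0$ and $\kappa$ by
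\[
s^2+(1+2\mu)^2q^2=1,\qquad s^2+3q^2=b/a,\qquad\kappa=\mu-a(3s^2+q^2).
\]
As $b\uparrow a$, we have $q\to0$, $s\to1$ and $\kappa\to\frac{2-a}{2a-1}-3a>0$. So we can fix $b$ such that $\kappa>0$ and $x=su-(1+2\mu)q\omega\in\cS$.

For $y=su+q\omega$ we compute $p=bsu+\mu q\omega$. Since $\mu-1=(1-b)(1+2\mu)$, we have $v=(1-b)x$. Therefore
\[
z=(1+b)su+(1+\mu)q\omega\qquad\text{is mapped to}\qquad x+p=(1+b)su-(1+\mu)q\omega .
\]
By symmetry the next step returns to $z$. This orbit arises from $y^0=y$ and $w^0=\nabla f(y)$.
\end{proof}

\subsection{Non-rotating BEC}\label{sec:bec}

Consider the energy $\int(\frac12|\nabla\phi|^2+V\phi^2+\frac\beta2\phi^4)$ on $[0,1]^d$ with zero boundary values, a bounded trap $V\ge0$, and $\beta>0$. Second-order finite differences with mesh size $h\le1/3$ give \eqref{eq:P} with
\[
n=(h^{-1}-1)^d,\qquad B=-\tfrac12\Delta_h+\diag(V),\qquad\alpha=\beta h^{-d},
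\]
where $\Delta_h$ is the discrete Laplacian. Theorem 4.5 of \cite{HYY} then requires $\rho>\max\{4dh^{-2},2\beta h^{-d}\}$.

Let $s\in\cS$ be the normalized grid function $\prod_l\sin(\pi x_l)$. It satisfies $-s^T\Delta_hs\le d\pi^2$ and $\sum_is_i^4=(3h/2)^d$. Hence
\[
\frac{\lambda_0}2\le f(s)\le\Lambda:=\frac{d\pi^2}2+\|V\|_\infty+\frac\beta2\Big(\frac32\Big)^d .
\]
The following statements therefore hold on every such grid.
\begin{itemize}
\item The exact standard ADMM started from $(s,0)$ converges to the ground state for $\rho\ge C_0\Lambda$.
\item The capped ADMM converges to the ground state from every initial point for $\rho\ge10\Lambda$.
\item For the constant initial vector, Theorem~\ref{thm:rate} holds with $E\le1+\frac12\log(2\Lambda/\beta)$. With $\rho=10\Lambda$, the number of ADMM steps needed for a given accuracy in the energy is thus bounded independently of $h$.
\end{itemize}
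The second largest eigenvalue of $B$ tends to infinity as $h\to0$. So for fixed $c\in(2,4)$, the choice $\rho=c\lambda_0$ makes the ground state unstable on all fine grids, by Theorem~\ref{thm:lower}.

For comparison, the tests of global optimality in \cite{HYY} use $\beta=0.5$ and $\rho=100$, and the eigenvalues reported there are below $16.7$. This penalty satisfies $\rho\ge5\lambda_0$ in all those tests. On the finest one-dimensional grid among them, $h=1/512$, the bound of \cite{HYY} exceeds $10^6$.

\section{Concluding remarks}\label{sec:end}

The penalty that ADMM needs on \eqref{eq:P} is governed by the smallest nonlinear eigenvalue for the capped method, and by the initial objective value for the standard method. The Lipschitz constant of $\nabla f$ plays no role in either case.

Two questions remain open. First, the best constant in Theorem~\ref{thm:main} lies between $4$ and $5$, and we have not determined it. Second, we do not know whether the cap can be dropped for all initial points when $\rho\ge5\lambda_0$. By Theorem~\ref{thm:main}, this amounts to ruling out $\limsup_kr_k>2$. We have done so only under the hypothesis of Theorem~\ref{thm:standard}, whose constant we have not optimized. We also note that our bounds count ADMM steps and do not include the cost of the convex subproblems.

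\end{document}
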